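# The Computational Cost of Valid Two-Sample Testing with Few Arbitrarily Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test for incomplete data is *valid* if it controls the Type I error under every missingness mechanism. Zeng, Adams and Bodenham built such a test from bounds on the Maximum Mean Discrepancy (MMD) with the Laplacian kernel. They loosened these bounds to avoid searching about $n^u$ imputations, where $n$ is the sample size and $u$ is the number of missing entries in an observation. We show that, under the randomized Exponential Time Hypothesis, a cost of this form is a property of the testing problem itself. Fix $\theta\in(0,1/2)$ and allow dimension up to $n$. Consider any valid test with nontrivial power whenever the smallest Laplacian MMD consistent with the observed distributions is at least $n^{-\theta}$. For every large enough constant $u$, the test needs time $n^{\Omega(u)}$. This holds whatever statistic it uses, even if one sample is complete and only 5% of the other is incomplete. We give a valid test that detects separation of order $n^{-1/2}$ in time $n^{O(u)}$. For the Gaussian kernel and related Euclidean kernels, polynomial time suffices up to $u$ of order $\log n/\log\log n$, and under the same hypothesis this order is optimal.

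## 1 Introduction

When data are missing not at random, deletion and imputation can both make two samples from one distribution look different. Zeng, Adams and Bodenham [1] address this with MMD-Miss, which bounds the MMD statistic [3] over all values of the missing entries. The test rejects only when the bounds show that every imputation would lead to rejection.

Their method contains a computational compromise. For the Laplacian kernel, Lemma 2 of [1] reduces the treatment of an observation with $u$ missing entries to a search over about $n^u$ candidates. Lemma 3 of [1] then replaces this search by a cheap bound with no guarantee of tightness. The authors list the restriction to this kernel as a limitation and suggest that other kernels could be used if efficient bounds were found. We ask whether any test can avoid the search while keeping its power, and whether another kernel does better.

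We measure signal by the *identified MMD* $\Delta$, the smallest MMD between complete-data distributions that could have produced the observed distributions. We treat kernels of the form $\psi(\|x-y\|_p^p)$ with $0<p\le2$, under the conditions of Definition 2, in dimension at most $n$.

- **An upper bound.** A valid test detects $\Delta\ge C/\sqrt n$ in time $n^{O(u)}$. If $p=2$, time $n^{O(1)}(u\log n)^{O(u)}$ is enough (Theorem 1).
- **A lower bound for all tests.** Assume the randomized Exponential Time Hypothesis (ETH), and let $u\le\log n$ be constant or grow regularly. Every valid test that detects $\Delta\ge n^{-\theta}$ needs time $n^{\Omega(u)}$ if $p<2$ and $(\log n)^{\Omega(u)}$ if $p=2$, whenever these quantities are at least $n^2$ (Theorem 2).

The lower bound is the main result. Under ETH, it shows that a polynomial-time test with a polynomial rate tolerates only boundedly many missing entries per observation for the Laplacian kernel. Replacing $\|x-y\|_1$ by $\|x-y\|_2$ in that kernel raises the limit to order $\log n/\log\log n$, and no kernel in our class does better.

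**Hardness of a statistic and hardness of testing.** Showing that the exact bound on MMD is hard to compute would not prove Theorem 2. A test may use any statistic, and for small $\theta$ it has many more observations than are statistically necessary. Our reduction therefore turns a Boolean formula into a sampler of independent incomplete observations. If the formula is satisfiable, these observations satisfy the null hypothesis exactly, although the sampler knows no satisfying assignment. If it is unsatisfiable, they have a detectable identified MMD.

## 2 Background

**Related Work.** The closest work is [1], which follows a rank-based test for univariate data [2]. It proves bounds on the statistic and studies power by simulation. Schrab and Kim [4] give minimax MMD tests under adversarial corruption. Treating incomplete observations as corrupted gives a valid test, but its power guarantee needs separation at least of the order of the incomplete proportion. Partial identification of MMD is studied for mismeasured data in [5].

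For Gaussian estimation under realizable contamination [6], statistical–computational gaps are known against statistical queries and other restricted classes of algorithms [7, 8]. Sample-size obstructions for partially missing observations appear in [9]. Blanc, Koch, Strassle and Tan [10] derive time–sample tradeoffs for PAC learning from worst-case hardness. We know of no earlier running-time lower bound against all valid two-sample tests with missing data.

Several of our tools are established ones. The upper bound combines a Frank–Wolfe argument [11], the subdivision used in multipole methods [12], and the approach of Lee et al. [13] to Gaussian mode finding through polynomial inequalities. The lower bound begins with a standard packing of clauses into integer equations, as in [14]. Sampling a distribution without knowing a witness is the idea behind zero-knowledge simulation [15].

**Missingness Mechanisms.** An observation is a vector $z\in(\mathbb R\cup\{*\})^d$, where $*$ marks a missing entry. Let $I(z)\subset\mathbb R^d$ be the set of its imputations. We receive two independent i.i.d. samples $X$ and $Y$, each of size $n$, from *observed distributions* $\tilde P$ and $\tilde Q$.

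**Definition 1.** A distribution $P$ on $\mathbb R^d$ is *compatible* with $\tilde P$ if there are jointly distributed $z^*\sim P$ and $z\sim\tilde P$ with $z^*\in I(z)$ almost surely. The pair $(\tilde P,\tilde Q)$ is *null* if some distribution is compatible with both.

The null pairs are exactly those obtained by applying two arbitrary missingness mechanisms to one distribution.

**Maximum Mean Discrepancy.** We consider the following kernels.

**Definition 2.** A kernel is *admissible* if
$$k(x,y)=\psi(\|x-y\|_p^p),\qquad \psi(t)=\int e^{-\gamma t}\,\mu(d\gamma),$$
where $p\in(0,2]$ is rational and $\mu$ is a probability measure on $(0,\infty)$. We require that $\int(\gamma^b+\gamma^{-b})\,d\mu<\infty$ for some $b\in(0,1]$. We also require that $\psi(t)$ is computable at rational $t$ in time polynomial in the length of $t$ and the number of digits requested.

Let $\Phi(z)=k(z,\cdot)$ be the feature map into the reproducing kernel Hilbert space, and let $\Phi(P)=E_P\Phi(z)$. Then $\mathrm{MMD}(P,Q)=\|\Phi(P)-\Phi(Q)\|$. The identified MMD is
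$$\Delta(\tilde P,\tilde Q)=\inf\{\mathrm{MMD}(P,Q):P,Q\text{ compatible with }\tilde P,\tilde Q\text{ respectively}\}.$$
We write $\mathrm{MMD}_b$ for the MMD between two empirical distributions.

**Two-Sample Testing.** Let $\mathcal D_n(u)$ be the set of pairs $(\tilde P,\tilde Q)$ in dimension $d\le n$ whose observations have at most $u$ missing entries and whose observed entries are rationals of at most $n$ bits. Imputations may be any real numbers.

Fix a rational level $\alpha\in(0,1)$ and a sequence $u=u(n)\ge1$. A test is a possibly randomized algorithm.

- It is *valid* if it rejects with probability at most $\alpha$ on every null pair in $\mathcal D_n(u)$.
- It has *rate* $n^{-\theta}$ if, for some $\kappa>0$ and all large $n$, it rejects with probability at least $\alpha+\kappa$ on every pair in $\mathcal D_n(u)$ with $\Delta\ge n^{-\theta}$.

**Computational Assumptions.** Running times count bit operations in the worst case, and logarithms are in base 2. We call $u(n)$ *regular* if it is nondecreasing, computable in time $O(n)$, and satisfies $u(2n)\le2u(n)$.

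By the sparsification lemma [16], randomized ETH can be stated as follows. There is $c_0\in(0,1]$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$.

## 3 Bounding MMD with Few Missing Entries

Fix an admissible kernel. List an imputation of the pooled sample as $z_1,\dots,z_{2n}$, with $\sigma_i=1$ for points of $X$ and $\sigma_i=-1$ for points of $Y$. Its statistic is $\mathrm{MMD}_b=\|v\|$, where
$$v=\frac1n\sum_{i=1}^{2n}\sigma_i\Phi(z_i).\tag{1}$$
Write $\mathsf T(n,u)$ for a bound of the form $n^{O(u)}$ if $p<2$, and $n^{O(1)}(u\log n)^{O(u)}$ if $p=2$.

**One Observation.** We first optimize one imputation while the others are held fixed.

**Lemma 1.** Let $v$ be as in (1), with $d\le n$ and rational coordinates of $n^{O(1)}$ bits. Let $z$ be one of the observations, with at most $u$ missing entries, and let $\sigma=\pm1$. In time $\mathsf T(n,u)$ one can find $z'\in I(z)$ with
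$$\sigma v(z')\le\inf_{I(z)}\sigma v+1/n.$$

The proof is in Appendix A.1. A Euclidean kernel is smooth away from its centre, so $v$ is close to a polynomial of low degree on each of a small number of cubes. The Laplacian kernel instead has kinks along hyperplanes, which cut $I(z)$ into as many as $(2n+1)^u$ pieces.

**All Observations.** Repeated single-observation updates give a nearly sharp bound.

**Lemma 2.** Let $V$ be the infimum of $\mathrm{MMD}_b^2$ over all imputations of two samples from a pair in $\mathcal D_n(u)$. In time $\mathsf T(n,u)$ one can compute $\underline V$ with $V-15/n\le\underline V\le V$.

The proof is in Appendix A.2. The unbiased statistic used in [1] lies between $\mathrm{MMD}_b^2-2/n$ and $\mathrm{MMD}_b^2$, so its infimum is also determined to within $O(1/n)$.

**Theorem 1.** For an admissible kernel, the test that rejects when $\underline V>2/(\alpha n)$ is valid and runs in time $\mathsf T(n,u)$. For $\beta\in(0,1)$, its power is at least $1-\beta$ on every pair in $\mathcal D_n(u)$ with
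$$\Delta\ge\frac{\sqrt{2/\alpha+16}+\sqrt{2/\beta}}{\sqrt n}.$$

The proof is in Appendix A.3. The constant does not depend on the dimension or on the proportion of incomplete observations. The order $n^{-1/2}$ is optimal even for complete data [4].

## 4 Lower Bounds for Every Valid Two-Sample Test

We now construct the hard pairs. Let $\varphi$ be a 3-CNF formula with $m$ clauses. Let $r$ and $q=2^\ell\ge2$ be powers of two with $r\ell\ge5m$, and write $[q]=\{0,\dots,q-1\}$.

**Lemma 3.** There are maps $A_1,\dots,A_r:[q]\to\mathbb Z^r$ with $\|A_i(w)\|_\infty\le2q^2$, each evaluable in time polynomial in $r\ell$, such that $\varphi$ is satisfiable if and only if
$$A_1(w_1)+\dots+A_r(w_r)=0\quad\text{for some }w\in[q]^r.\tag{2}$$

The proof is in Appendix A.4.

**Constructing the samples.** Fix $s\in(0,1)$, a power of $1/2$, and put
$$L=8q^2r^3,\qquad D=rL,\qquad \epsilon=\frac1{8D},\qquad M=2q^2D.$$
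A complete observation consists of a table $T\in[q]^{r\times L}$ and its $r$ *totals*
$$S(T)=\sum_{i=1}^r\sum_{l=1}^LA_i(T_{il})\in\{-M,\dots,M\}^r.$$
Let $Q$ be the distribution of $(T,S(T))$ for uniform $T$. We use two kinds of incomplete observation.

- **Probe.** Draw a uniform table and delete one uniformly chosen cell from each of its $r$ rows. Report the remaining cells, together with totals computed from those cells alone. The attempt *fails* if some symbol occurs more than $(1+1/r)L/q-1$ times among the remaining cells of some row. In that case, return a fresh complete draw from $Q$ instead.
- **Filler.** Draw from $Q$, then delete one uniformly chosen cell and all the totals.

Let $\tilde Q=Q$. An observation from $\tilde P$ is a complete draw from $Q$ with probability $1-s$, a probe attempt with probability $s\epsilon$, and a filler with probability $s(1-\epsilon)$. The dimension is $d=D+r$, and at most $r+1$ entries are missing. Both distributions can be sampled exactly with fair coins, without solving $\varphi$.

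It remains to choose units. Fix rationals $0<\gamma_0<\gamma_1$ with $\mu([\gamma_0,\gamma_1])>0$. Multiply the cells by $\lambda$ and the totals by $\lambda'$, where these are the largest numbers in $\{1,\frac12,\frac14,\dots\}$ satisfying
$$\gamma_1(\lambda q)^p\le\epsilon/16,\qquad \gamma_1r(\lambda'M)^p\le\epsilon/16.\tag{3}$$
Both $1/\lambda$ and $1/\lambda'$ are at most $(qr)^{O(1)}$.

**Satisfiable formulas.** A probe can be completed to a point in the support of $Q$ exactly when (2) has a solution. However, inserting a solution into every probe makes its symbols too frequent. The fillers must cancel this excess exactly, including all dependence between rows. One missing cell is enough to do so.

**Lemma 4.** Let $h$ be a probability density with respect to the uniform distribution on $[q]^D$, with $|h-1|\le1/(2D)$. Then $h$ is compatible with the observed distribution obtained by deleting one uniformly chosen entry from an independent uniform vector.

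**Lemma 5.** If $\varphi$ is satisfiable, then $Q$ is compatible with $\tilde P$, so the pair is null.

These lemmas are proved in Appendices A.5 and A.6.

**Unsatisfiable formulas.** If (2) has no solution, every imputation of a probe lies outside the support of $Q$. The kernel determines how visible this is.

**Lemma 6.** There is $C>0$, depending only on the kernel and $s$, such that if $\varphi$ is unsatisfiable, then
$$\Delta(\tilde P,\tilde Q)\ge\begin{cases}(qr)^{-C},&p<2,\\ (qr)^{-Cq},&p=2.\end{cases}$$

The proof is in Appendix A.7. At separation $n^{-\theta}$ and with $r\le\log n$, each missing cell can therefore carry order $\log n$ bits of the assignment if $p<2$, and order $\log\log n$ bits if $p=2$. This gives the main result.

**Theorem 2.** Fix an admissible kernel, $\theta\in(0,1/2)$ and $s\in(0,1)$. Put $\Lambda_n=n$ if $p<2$ and $\Lambda_n=\log n$ if $p=2$.

**(a)** Assume randomized ETH. There is $c>0$, independent of the sequence $u$, with the following property. If $u(n)$ is regular, and $u(n)\le\log n$ and $\Lambda_n^{cu(n)}\ge n^2$ for all large $n$, then no valid test with rate $n^{-\theta}$ runs in time $O(\Lambda_n^{cu(n)})$.

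**(b)** Assume only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $u(n)\ge n^{\Omega(1)}$, then no valid test with rate $n^{-\theta}$ runs in polynomial time.

Both statements hold even if validity and power are required only when $Y$ is fully observed and each observation of $X$ is incomplete with probability at most $s$.

**Corollary 1.** Assume randomized ETH. Fix an admissible kernel, $\theta\in(0,1/2)$ and a regular sequence $u(n)$.

- If $p<2$, a valid polynomial-time test with rate $n^{-\theta}$ exists if and only if $u(n)$ is bounded.
- If $p=2$, such a test exists when $u(n)=O(\log n/\log\log n)$ and does not exist when $u(n)=\omega(\log n/\log\log n)$.

Both results are proved in Appendix A.8.

## 5 Examples

The table lists four admissible kernels, with $\gamma>0$ rational. The last column is the largest order of $u$ for which Corollary 1 allows polynomial time.

| Kernel | $p$ | Mixing measure $\mu$ | Missing entries per observation |
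|---|---|---|---|
| $\exp(-\gamma\lVert x-y\rVert_1)$, used in [1] | 1 | point mass | bounded |
| $\exp(-\gamma\lVert x-y\rVert_2)$ | 2 | Lévy | $\log n/\log\log n$ |
| $\exp(-\gamma\lVert x-y\rVert_2^2)$ | 2 | point mass | $\log n/\log\log n$ |
| $(1+\gamma\lVert x-y\rVert_2^2)^{-1/2}$ | 2 | gamma | $\log n/\log\log n$ |

The first two kernels coincide in one dimension but fall on opposite sides of the dichotomy. Smoothness at the origin therefore does not decide the cost.

## 6 Conclusion

The lower bound on MMD in [1] can be made sharp to within $O(1/n)$ in time $n^{O(u)}$, which gives a valid test with the optimal rate. Under randomized ETH, every valid test with a polynomial rate in the Laplacian identified MMD has a running-time exponent that grows linearly in $u$, for $u\le\log n$. Admissible Euclidean kernels allow polynomial time with a slowly growing number of missing entries, and we have determined its order.

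**Limitations.** The lower bounds are conditional and concern worst-case distributions whose dimension grows with $n$. They are consistent with good power against the shifts simulated in [1]. The constants in the exponents are not determined, and our algorithms are not designed for practical use. Each kernel also defines its own class of alternatives, so a Euclidean test is not guaranteed to detect every pair that is well separated in Laplacian MMD.

## Overview of Appendix

Appendices A.1–A.3 prove the results of Section 3. Appendices A.4–A.8 prove those of Section 4. Implied constants may depend on the kernel and on $s$.

## A Mathematical Details

### A.1 Proof of Lemma 1

We may assume that $\sigma=1$ and that exactly $u\ge1$ entries of $z$ are missing. Put $\tau=1/(8n)$.

The moment condition gives $|\psi(t)-\psi(t')|=O(|t-t'|^b)$ and $\psi(t)=O(t^{-b})$. In particular, $v$ can be evaluated to inverse-polynomial accuracy in polynomial time. Since $\|v\|\le2$,
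$$|v(x)-v(x')|\le2\sqrt{2-2\psi(\|x-x'\|_p^p)}.$$
Hence there are a power of two $\eta\le1$ and an integer $R\ge1$, with $1/\eta$ and $R$ at most $n^{O(1)}$, such that:

1. If $\|x-x'\|_\infty\le\eta$, then $|v(x)-v(x')|\le\tau$.
2. If some coordinate $x(j)$ is at distance at least $R$ from every $z_i(j)$, then $|v(x)|\le\tau$.

**General $p$.** For each missing coordinate $j$, list the multiples of $\eta$ within distance $R+1$ of some $z_i(j)$. Their product gives $n^{O(u)}$ candidates. Every imputation is within $\eta$ of a candidate or falls under property 2, and some candidate also falls under property 2. The best candidate therefore has value at most $\inf v+2\tau$. Comparing the candidates with accuracy $\tau$ proves the claim.

**The case $p=2$.** We use Renegar's theorem [17, Theorem 1.1]. Feasibility of $N$ polynomial inequalities of degree at most $K\ge2$ in $u$ real variables, with integer coefficients of at most $H$ bits, can be decided in time $(NK)^{O(u)}H^{O(1)}$.

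Let $w\in\mathbb R^u$ be the missing coordinates. Term $i$ of $v$ involves $\psi(c_i+\|w-w_i\|_2^2)$, with $c_i\ge0$ and $w_i$ rational. Let $B$ bound the absolute values of all coordinates of the $z_i$, and let $B'$ be the least power of two that is at least $B+R$. By property 2, restricting $w$ to $[-B',B']^u$ costs at most $2\tau$.

Subdivide this cube dyadically. Split a cube of side $a>\eta$ whenever its $\ell_\infty$ distance from some $w_i$ is less than $5ua$. At each level, at most $2n(10u+2)^u$ cubes are split. There are $n^{O(1)}$ levels, so there are at most $n^{O(1)}(2u)^{O(u)}$ leaves. For a leaf of side $\eta$, take any corner as its candidate.

Consider any other leaf, of side $a$. Its Euclidean distance $\rho_i$ from $w_i$ is at least $5ua$, so its diameter is at most $\rho_i/5$. With $t_i=c_i+\rho_i^2$, the argument $c_i+\|w-w_i\|_2^2$ stays in $[t_i,3t_i/2]$ on the leaf.

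The inequality $\gamma^Ke^{-\gamma t}\le K!/t^K$ gives $|\psi^{(K)}(t)|\le K!/t^K$. By the Lagrange remainder formula, interpolating $\psi$ at $K$ equally spaced points of $[t_i,3t_i/2]$ has error at most $2^{-K}$. The Lagrange basis polynomials are bounded by $K^K$ there, so $K^{O(1)}$ digits of each node value suffice. Taking $K=O(\log n)$ gives a rational polynomial $\hat v(w)$ of degree less than $2K$, with $|\hat v-v|\le\tau$ on the leaf. It has at most $(2K)^u$ coefficients, each of $n^{O(1)}$ bits.

Use Renegar's theorem and bisection to find $t\le\min\hat v+\tau$ such that $\hat v(w)\le t$ is feasible on the leaf. Then repeatedly halve the leaf along each coordinate, keeping a feasible half, until its side is $\eta$. A corner of the final cube has value at most $4\tau$ above the minimum of $v$ on the leaf.

Finally, compare all candidates with accuracy $\tau$. The total error is at most $2\tau+4\tau+2\tau=1/n$, and the time is $n^{O(1)}(u\log n)^{O(u)}$. ∎

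In both cases, the imputed entries are multiples of $\eta$ of absolute value at most $2(B+R+1)$. Bit lengths therefore stay polynomial over polynomially many calls.

### A.2 Proof of Lemma 2

Start by imputing zeros, and repeat the following step $4n^2$ times. For each $i$, apply Lemma 1 with sign $\sigma_i$ to obtain a proposal $z_i'$. Its gain is $g_i=\sigma_i(v(z_i)-v(z_i'))$. Choose an index whose gain is within $1/n$ of the largest, and replace $z_i$ by $z_i'$.

Fix any imputation $(z_i^*)$, with corresponding $v^*$, and let $G=\|v\|^2-\|v^*\|^2$. By Lemma 1,
$$\sum_{i=1}^{2n}g_i\ge\sum_{i=1}^{2n}\sigma_i\big(v(z_i)-v(z_i^*)\big)-2=n\langle v,v-v^*\rangle-2\ge\frac n2G-2.$$
The chosen gain is thus at least $G/4-2/n$.

The update adds $\sigma_i(\Phi(z_i')-\Phi(z_i))/n$ to $v$. Since $0\le k\le1$, this vector has squared norm at most $2/n^2$. The new value of $G$ therefore satisfies
$$G'\le G-\frac{2g_i}n+\frac2{n^2}\le\Big(1-\frac1{2n}\Big)G+\frac6{n^2}.$$
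Initially $G\le\|v\|^2\le2$, again because $0\le k\le1$. At the end, $G\le2e^{-2n}+12/n\le13/n$.

The imputation $(z_i^*)$ was arbitrary, so $V\le\|v\|^2\le V+13/n$. Compute $\|v\|^2$ to within $1/n$ and subtract $14/n$. ∎

### A.3 Proof of Theorem 1

For a null pair, the data can be coupled with imputations that form two independent i.i.d. samples from one distribution. These satisfy $E\,\mathrm{MMD}_b^2\le2/n$ and $\underline V\le\mathrm{MMD}_b^2$. Markov's inequality gives validity.

Now let $\Delta>0$. The vectors $\Phi(P)-\Phi(Q)$, for compatible $P$ and $Q$, form a convex set. Write the point of least norm in its closure as $\Delta f$, where $\|f\|=1$. The projection inequality gives $E_Pf-E_Qf\ge\Delta$ for all compatible $P$ and $Q$.

Put $\underline f(z)=\inf_{I(z)}f$ and $\overline f(z)=\sup_{I(z)}f$, both of which lie in $[-1,1]$. Choosing a nearly extremal imputation for each of the finitely many possible observations shows that
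$$E_{\tilde P}\,\underline f-E_{\tilde Q}\,\overline f\ge\Delta.$$
For every imputation of the data,
$$\|v\|\ge\langle f,v\rangle\ge Z:=\frac1n\sum_{x\in X}\underline f(x)-\frac1n\sum_{y\in Y}\overline f(y).$$
Here $EZ\ge\Delta$ and $\operatorname{Var}Z\le2/n$. By Chebyshev's inequality, $Z\ge\Delta-\sqrt{2/(\beta n)}$ with probability at least $1-\beta$. On this event $V\ge(2/\alpha+16)/n$, so Lemma 2 gives $\underline V>2/(\alpha n)$. ∎

### A.4 Proof of Lemma 3

Give each clause two new Boolean variables $y,y'$. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when $y,y'$ can be chosen so that
$$l_1+l_2+l_3+y+y'-3=0.$$
This gives $m$ equations in at most $5m\le r\ell$ variables. Each left side takes values in $\{-3,\dots,2\}$.

Split the variables into $r$ groups of size $\ell$, adding dummy variables if needed, and identify an assignment to group $i$ with $w_i\in[q]$. Split the equations into $r$ groups of size at most $\ell$.

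Within a group with left sides $E_0,E_1,\dots$, form $\sum_t4^tE_t$. This vanishes only if every $E_t$ vanishes, because the first nonzero $E_t$ would otherwise be divisible by 4.

Let coordinate $j$ of $A_i(w_i)$ be the contribution of variable group $i$ to the $j$th combined equation, with the constants $-3$ assigned to group 1. Its absolute value is at most $5\sum_{t<\ell}4^t\le2q^2$. ∎

### A.5 Proof of Lemma 4

Let $h_j$ be the conditional expectation of $h$ given $T_1,\dots,T_j$ under the uniform distribution. Then $h_0=1$, $h_D=h$ and $|h_j-h_{j-1}|\le1/D$. Define the joint distribution of a vector and a deleted position by
$$\Pr(T=t,\,J=j)=q^{-D}\Big(\frac1D+h_j(t)-h_{j-1}(t)\Big).$$
These weights are nonnegative. Summing over $j$ gives $q^{-D}h(t)$, so $T$ has density $h$.

For fixed $j$, averaging $h_j$ over $t_j$ gives $h_{j-1}$. Summing the weights over $t_j$ therefore gives $q^{-(D-1)}/D$. Thus $J$ is uniform and, given $J$, the remaining entries are uniform. ∎

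### A.6 Proof of Lemma 5

Let $w$ solve (2). Complete each probe by inserting $w_i$ into the missing cell of row $i$. Since $\sum_iA_i(w_i)=0$, the reported totals equal the totals of the completed table.

Let $g$ be the density, relative to uniform, of the table resulting from a probe attempt, including failed attempts. For a table $t$, let $N_i(t)$ count the occurrences of $w_i$ in row $i$. A successful attempt can produce $t$ only if $N_i(t)\le(1+1/r)L/q$ for all $i$, and it can do so through at most $\prod_iN_i(t)$ choices of deleted cells. Successful attempts thus contribute at most
$$q^D\cdot L^{-r}q^{-(D-r)}\prod_{i=1}^rN_i(t)\le(1+1/r)^r<3$$
to $g(t)$. Failed attempts contribute at most 1. Hence $0\le g\le4$.

Put $h=(1-\epsilon g)/(1-\epsilon)$. It has mean 1, and
$$|h-1|=\frac{\epsilon|g-1|}{1-\epsilon}\le4\epsilon=\frac1{2D}.$$
By Lemma 4, the missing cell of a filler can be imputed at random so that its table has density $h$. Impute its totals as $S(T)$.

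Since $\epsilon g+(1-\epsilon)h=1$, the completed probe attempts and fillers together have distribution $Q$. The remaining observations are already drawn from $Q$. ∎

### A.7 Proof of Lemma 6

Fix $\gamma\in[\gamma_0,\gamma_1]$ and any $P$ compatible with $\tilde P$. Only $Q$ is compatible with $\tilde Q$. Let $\mathrm{MMD}_\gamma$ refer to the kernel $\exp(-\gamma\|x-y\|_p^p)$. All constants below are uniform in $\gamma$ and $P$.

**Step 1: a probe attempt succeeds with probability at least $1/2$.** The count of a given symbol among the remaining cells of a given row has mean and variance at most $\bar N=L/q=8qr^3$. To cause failure, it must exceed its mean by more than $\bar N/r-1\ge\bar N/(2r)$. By Chebyshev's inequality, this has probability at most $4r^2/\bar N=1/(2qr)$. There are $qr$ pairs of a symbol and a row.

**Step 2: a function that separates probes from $Q$.** Take real functions $\chi_w$, for $w\in[q]$, and $\iota$ on $\mathbb R$ such that
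$$\chi_w(\lambda w')=\mathbf 1\{w=w'\}\quad(w'\in[q]),\qquad \iota(\lambda'y)=y\quad(y\in\mathbb Z,\ |y|\le M).\tag{4}$$
Steps 4 and 5 specify them. Put $\zeta=1/(8rq^3)$ and
$$\Pi(t)=\sum_w\chi_w(t)^2(1-\chi_w(t))^2+\Big(1-\sum_w\chi_w(t)\Big)^2.$$
For $z\in\mathbb R^d$ with cells $z_{il}$ and totals $z_{\rm tot}$, define
$$F(z)=4\Big\|\iota(z_{\rm tot})-\sum_{i,l}\sum_wA_i(w)\chi_w(z_{il})\Big\|_2^2+\zeta^{-2}\sum_{i,l}\Pi(z_{il}),$$
where $\iota$ acts coordinatewise. Then $F\ge0$ everywhere, and $F=0$ on the support of $Q$.

We claim that $F\ge1$ at every real imputation $z$ of a probe. Suppose that $F(z)<1$, and let $t_i$ be the value imputed in row $i$. Then $\Pi(t_i)<\zeta^2$, so each $\chi_w(t_i)$ is within $2\zeta$ of 0 or 1. The sum of the rounded values is an integer within $(2q+1)\zeta<1$ of 1. Exactly one value therefore rounds to 1; call its index $w_i$. It follows that
$$\Big\|\sum_wA_i(w)\chi_w(t_i)-A_i(w_i)\Big\|_\infty\le q\cdot2q^2\cdot2\zeta=\frac1{2r}.$$
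In the first term of $F$, the observed cells cancel the reported totals. The remaining vector is within $1/2$, in $\ell_\infty$, of $-\sum_iA_i(w_i)$. This is a nonzero integer vector because $\varphi$ is unsatisfiable. The first term of $F$ is then at least 1, a contradiction.

**Step 3: a difference in expectations.** Put
$$W(z)=e^{-\gamma\|z\|_p^p},\qquad f=(F-1)W,\qquad \bar W=E_QW.$$
The choices in Steps 4 and 5 make $f$ bounded. By (3), $\gamma\|z\|_p^p\le(D+1)\epsilon/16\le1/64$ on the support of $Q$, so $\bar W\ge1/2$. Also $E_Qf=-\bar W$.

Couple $P$ with $\tilde P$, and condition on the kind of observation.

- Complete observations have distribution $Q$, so $f$ has conditional mean $-\bar W$.
- Probes occur with probability at least $s\epsilon/2$, and $f\ge0$ at all their imputations.
- Fillers occur with probability at most $s$. If a filler is obtained from $y\sim Q$, then by (3) the deleted entries contribute at most $\epsilon/8$ to $\gamma\|y\|_p^p$. Every imputation $z$ thus has $f(z)\ge-W(z)\ge-e^{\epsilon/8}W(y)$. The conditional mean of $f$ is at least $-e^{\epsilon/8}\bar W$.

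Since $e^{\epsilon/8}-1\le\epsilon/4$,
$$E_Pf-E_Qf\ge s\bar W\big(\epsilon/2-\epsilon/4\big)\ge s\epsilon/8.\tag{5}$$

**Step 4: the case $p<2$.** With $N=2M+1$, take
$$\chi_w(t)=\frac1q\sum_{j=0}^{q-1}\cos\frac{2\pi j(t/\lambda-w)}q,\qquad \iota(t)=\sum_{y=-M}^M\frac yN\sum_{j=0}^{N-1}\cos\frac{2\pi j(t/\lambda'-y)}N.$$
These satisfy (4). Expanding $F$ gives a finite sum
$$F(z)-1=\sum_\omega c_\omega e^{\mathrm i\omega\cdot z},\qquad \sum_\omega|c_\omega|\le(qr)^{O(1)}.$$
Each $\omega$ has at most two nonzero coordinates, and $\|\omega\|_\infty\le8\pi/\min(\lambda,\lambda')\le(qr)^{O(1)}$.

Let $\rho$ be the symmetric stable density with characteristic function $e^{-\gamma|t|^p}$. It is continuous and positive, and for $0<p<2$ the product $|\xi|^{1+p}\rho(\xi)$ has a positive finite limit as $|\xi|\to\infty$ [18]. Thus $\rho(\xi)\asymp(1+|\xi|)^{-1-p}$, uniformly in $\gamma\in[\gamma_0,\gamma_1]$ by scaling. Consequently
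$$\rho(\xi-a)\le O\big((1+|a|)^3\big)\,\rho(\xi)\qquad\text{for all }\xi,a\in\mathbb R.\tag{6}$$

Let $\hat P$ and $\hat Q$ be the characteristic functions of $P$ and $Q$. Then
$$\mathrm{MMD}_\gamma^2(P,Q)=\int|\hat P-\hat Q|^2\prod_j\rho(\xi_j)\,d\xi,\qquad e^{\mathrm i\omega\cdot z}W(z)=\int e^{\mathrm i\xi\cdot z}\prod_j\rho(\xi_j-\omega_j)\,d\xi.$$
Apply Cauchy–Schwarz, and then (6) in at most two coordinates:
$$\big|(E_P-E_Q)[e^{\mathrm i\omega\cdot z}W]\big|\le\Big(\int|\hat P-\hat Q|^2\prod_j\rho(\xi_j-\omega_j)\,d\xi\Big)^{1/2}\le(qr)^{O(1)}\mathrm{MMD}_\gamma(P,Q).$$
Summing over $\omega$ and using (5) gives $\mathrm{MMD}_\gamma(P,Q)\ge(qr)^{-O(1)}$.

**Step 5: the case $p=2$.** Take
$$\chi_w(t)=\prod_{w'\ne w}\frac{t/\lambda-w'}{w-w'},\qquad \iota(t)=t/\lambda'.$$
These also satisfy (4). The absolute values of the coefficients of $\chi_w$ sum to at most $(1/\lambda+q)^q$. Hence $F-1$ is a polynomial of degree at most $4q$ whose coefficients have absolute sum at most $(qr)^{O(q)}$.

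Expanding $e^{2\gamma x\cdot y}$ over multi-indices $\nu$ gives
$$\mathrm{MMD}_\gamma^2(P,Q)=\sum_\nu\frac{(2\gamma)^{|\nu|}}{\nu!}\big((E_P-E_Q)[z^\nu W]\big)^2.$$
For $|\nu|\le4q$, it follows that $|(E_P-E_Q)[z^\nu W]|\le q^{O(q)}\mathrm{MMD}_\gamma(P,Q)$. Summing over monomials and using (5) gives $\mathrm{MMD}_\gamma(P,Q)\ge(qr)^{-O(q)}$.

Finally, $\mathrm{MMD}^2=\int\mathrm{MMD}_\gamma^2\,\mu(d\gamma)$ and $\mu([\gamma_0,\gamma_1])>0$. Taking the infimum over $P$ proves both bounds. ∎

### A.8 Proof of Theorem 2 and Corollary 1

Decrease $s$ to a power of $1/2$, and let $C$ be the constant of Lemma 6.

Suppose that the pair built from $\varphi$ lies in $\mathcal D_n(u(n))$, and that the bound of Lemma 6 is at least $n^{-\theta}$. Run a valid test with rate $n^{-\theta}$ on $n$ observations from each distribution. If $\varphi$ is satisfiable, it rejects with probability at most $\alpha$, by Lemma 5. Otherwise it rejects with probability at least $\alpha+\kappa$, provided $n$ is large. A constant number of independent repetitions therefore decides $\varphi$ with bounded error. Only pairs of the restricted kind in the theorem are used. It remains to choose the parameters.

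**Part (a).** Fix a rational $\delta$ with $0<\delta\le\min\{1/4,\theta/(2C)\}$, and put $c=c_0\delta/80$. The assumption $\Lambda_n^{cu(n)}\ge n^2$ implies $u(n)\ge2$.

For $n$ above a fixed large threshold, let $r$ be the largest power of two that is at most $u(n)-1$, and let $\ell=\lfloor\delta\log\Lambda_n\rfloor$. Then
$$r+1\le u(n),\qquad q=2^\ell\le\Lambda_n^\delta,\qquad r\ell\ge\frac\delta4\,u(n)\log\Lambda_n.\tag{7}$$
Given a formula with $m$ clauses, take the least power of two $n$ above the threshold for which $r\ell\ge5m$. This $n$ tends to infinity with $m$. For large $m$, regularity and (7) applied at $n/2$ give
$$u(n)\log\Lambda_n\le4u(n/2)\log\Lambda_{n/2}<80m/\delta.\tag{8}$$

Since $r\le\log n$ and $q\le n^{1/4}$, the dimension is $d=8q^2r^4+r\le n^{1/2+o(1)}$. The entries have $O(\log n)$ bits. The pair therefore lies in $\mathcal D_n(u(n))$ for large $n$.

The separation is also large enough. If $p<2$, then $(qr)^C\le n^{\theta/2}(\log n)^C\le n^\theta$. If $p=2$, then $q\le(\log n)^{1/4}$, so $(qr)^{Cq}=n^{o(1)}\le n^\theta$.

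Each observation can be generated in time $d(\log n)^{O(1)}$, so generating the data takes time $O(n^2)$. By (8), a test running in time $O(\Lambda_n^{cu(n)})$ would decide $\varphi$ in time
$$O\big(n^2+\Lambda_n^{cu(n)}\big)=O\big(2^{80cm/\delta}\big)=O(2^{c_0m}).$$
This contradicts randomized ETH.

**Part (b).** Take $q=2$, and let $r$ be the power of two in $[5m,10m)$. The dimension, the number of missing entries and the reciprocal of the bound in Lemma 6 are all polynomial in $m$. All requirements hold when $n$ is a large enough fixed power of $m$. A polynomial-time test would then place 3-SAT in BPP.

**Corollary 1.** The positive statements follow from Theorem 1 with $\beta<1-\alpha$. For the negative statements, replace $u(n)$ by $\min\{u(n),\lfloor\log n\rfloor\}$. This sequence is regular for $n\ge2$, and the replacement only shrinks $\mathcal D_n(u)$. In both cases $\Lambda_n^{cu(n)}$ eventually exceeds every fixed power of $n$, so part (a) applies. ∎
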